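# Constant approximation algorithms without violation for nonuniform capacitated clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonuniform capacitated clustering asks for a partition of $n$ points into $k$ clusters, each with its own capacity. The known polynomial-time approximation algorithms for this model exceed the capacities. We give two deterministic algorithms that meet them exactly. The main one is a $21$-approximation for $k$-center, which runs in polynomial time for any fixed number of distinct capacities, however large they are. The second is a polynomial-time constant approximation for $k$-means with bounded capacities, where the constant depends only on the bound. Both algorithms accept arbitrary sets of admissible cluster sizes.

**Keywords:** Approximation algorithm, nonuniform capacities, $k$-center, $k$-means.

## 1. Introduction

The $k$-means and $k$-center problems both divide $n$ points into $k$ clusters. The first minimizes the sum of squared distances to the cluster centers, and the second minimizes the largest such distance. Without size constraints every point may join its nearest center, and both problems have constant approximations [2, 3].

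Capacities remove this property. For $k$-center with one common capacity, Bar-Ilan et al. [4] gave ratio $10$, and Khuller and Sussmann [5] gave ratio $6$. Constant ratios are also known when each capacity belongs to a center location [6, 7], even with a common lower bound [8]. For capacitated $k$-median, tree embeddings give ratio $O(\log k)$ (see [9]). Constant ratios are known there if the capacities or the number of centers may grow by a factor $1+\epsilon$ [10, 11]. Cheng et al. [12] treat $k$-means with $(1+\epsilon)k$ centers. Time exponential in $k$ avoids all violation. Xu et al. [1] obtain ratio $69+\epsilon$ for hard-capacitated $k$-means in such time, and Euclidean approximation schemes are given in [13, 14].

Xu et al. [1] point to nonuniform capacities and to algorithms faster than FPT as further directions. Their centers are not tied to locations, so it is natural to attach the capacities to the clusters. An algorithm must then also decide where each capacity goes. Chakrabarty, Krishnaswamy and Kumar [15] introduced this model for $k$-center, and theirs is the closest earlier work. When clusters may share a center, they obtain ratio $O(\epsilon^{-1}\log n)$ with violation $1+\epsilon$, and ratio $\tilde O(1/\delta)$ with violation $2+\delta$. They observe that violation is unavoidable if the number of distinct capacities is unrestricted. To our knowledge, no polynomial-time constant approximation without violation was known even for two arbitrary capacities.

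**Our contribution.** Let $R$ be the number of distinct capacities.

1. We give a $21$-approximation for $k$-center in time $n^{O(R)}$ times a polynomial, with no violation of any constraint (Theorem 12). The exponent must grow with $R$ unless $\mathrm{FPT}=\mathrm{W}[1]$.
2. For every fixed $U$, we give a polynomial-time constant approximation without violation for $k$-means with capacities at most $U$ (Theorem 13). The ratio is independent of $n$, $k$ and the dimension, but grows very quickly with $U$. We do not settle $k$-means with unbounded capacities.
3. In both results a capacity may be replaced by any set of admissible sizes. This covers prescribed sizes, lower bounds, parity conditions and their mixtures.

The first algorithm takes from [4, 5] the idea of passing leftover points along a tree of separated centers. We add a nested family of dense regions, which reduces the placement of all capacities to a packing problem on a forest. The second algorithm uses the moat growing of [17, 18]. Goemans and Williamson [18] applied it to parts of one size, and Manthey [19] to sets of allowed cycle lengths without prescribed multiplicities. We handle the multiplicities by an exchange argument, built on the standard fact that a greedy packing is either large or yields a small hitting set.

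Section 2 describes the algorithms. Section 3 bounds their running times and then their ratios.

## 2. Algorithms

An instance has a multiset $X$ of $n$ points in a metric space with distance $d$, and $R$ *classes* of clusters. Class $j$ has $k_j$ clusters and a set $A_j\subseteq\{0,\dots,n\}$ of admissible sizes. A capacity $u_j$ corresponds to $A_j=\{0,\dots,u_j\}$. We write
$$k=\sum_j k_j\le n,\qquad \Pi=\prod_j(k_j+1).$$
A partition of $X$ into the $k$ clusters is *feasible* if every cluster has a size admissible for its class.

In $k$-center, each cluster receives a center from a finite set $F$, and clusters may share a center. We minimize the *radius*, the largest distance from a point to its center. In $k$-means, the points lie in Euclidean space, and we minimize the sum of squared distances to the cluster centroids.

Some restriction on the classes is necessary for either objective.

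**Lemma 1.** *Unless $\mathrm{FPT}=\mathrm{W}[1]$, no algorithm with running time $f(R)n^{O(1)}$ has a finite approximation ratio, even for capacities on the line.*

*Proof.* Koutecký and Zink [16] prove that makespan minimization on related machines is W[1]-hard, parameterized by the number of distinct job sizes. This holds even when the number of jobs, their sizes and the speeds are polynomially bounded.

A makespan bound turns machine $j$ into a bin of integer capacity $b_j$, which we truncate at the total job size. If this total exceeds $\sum_j b_j$, the jobs do not fit. Otherwise add unit jobs until the two are equal. As in [15], place $b_j$ points at position $j$, and create one cluster per job with the job size as its capacity. Every cluster must be full, so the optimum is zero exactly when the jobs fit. ∎

### The algorithm for $k$-center

Fix a trial radius $r$. For $c\in F$, let $B(c)$ be the set of points within distance $r$ of $c$, and let $m(c)=|B(c)|$. Discard candidates with $m(c)=0$. Reject $r$ if some point lies in no ball.

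Scan the candidates in nonincreasing order of $m$. A candidate becomes a *head* if no existing head is within $6r$ of it. Heads are ordered by creation, so earlier heads have at least as large a value of $m$. The *zone* $Z(h)$ of a head consists of the points within $3r$ of it. Zones are pairwise disjoint.

Let $p(h)$ be the earliest head within $10r$ of $h$, possibly $h$ itself. Define a map $\pi$ from points to heads as follows.

- If $x\in Z(h)$, then $\pi(x)=p(h)$.
- If $x$ lies in no zone, then $\pi(x)$ is the earliest head within $7r$ of $x$. Such a head exists because $x$ lies in a ball.

In both cases $d(x,\pi(x))\le 13r$.

Call two heads adjacent if they are within $20r$. Let $K(h)$ be the component containing $h$ in the graph induced by $h$ and all earlier heads. If $g$ precedes $h$, then the connected set $K(g)$ is either contained in $K(h)$ or disjoint from it. Hence the sets $K(h)$ form a laminar family, and
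$$g\in K(h)\quad\Longrightarrow\quad K(g)\subseteq K(h)\ \text{ and }\ m(g)\ge m(h).\tag{1}$$

Each component of $K(h)\setminus\{h\}$ equals $K(g)$ for its latest head $g$. Join $h$ to one neighbor in each such component. This gives a forest $\mathcal T$ on the heads, with edges of length at most $20r$, in which every $K(h)$ induces a subtree. Root its trees arbitrarily.

**Definition 2.** A *layout* gives each cluster an admissible size, with total size $n$. It also declares each cluster either *fixed* at a head or *floating* with a head as its *home*. Let $a(h)$ be the total size fixed at $h$, and put
$$w(g)=|\pi^{-1}(g)|-\sum_{h:\,p(h)=g}a(h).$$
For every head $h$ we require:

- **(L1)** $m(h)\le a(h)\le |Z(h)|$.
- **(L2)** Every floating cluster with home $h$ has size at most $m(h)$.
- **(L3)** The floating clusters with home in $K(h)$ have total size at most $\sum_{g\in K(h)}w(g)$.

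The *range* of a floating cluster with home $h$ is $K(h)$.

A floating cluster may be placed anywhere in its range. The fixed clusters act as relays: a leftover point takes a seat in one of them, and the displaced point moves on. Thus no point crosses more than one edge of $\mathcal T$.

**Algorithm 1** ($k$-center).

1. Try the distances between $X$ and $F$ as values of $r$, in increasing order, until a layout is found. If none is found, report that the instance is infeasible.
2. For every head $h$, fill the clusters fixed at $h$ with $a(h)$ points of $Z(h)$, including all of $B(h)$. Give them center $h$.
3. Put every other point $x$ into the *pool* of $\pi(x)$.
4. Process the heads $g$ of $\mathcal T$, children before parents:
   - (a) While some unfilled floating cluster has $g$ in its range, choose one with smallest range. If the pool of $g$ has too few points for it, go to (b). Otherwise fill it from that pool and give it center $g$.
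   - (b) If $b>0$ points remain in the pool, let them replace $b$ points of $B(g)$ in the fixed clusters. Move the replaced points to the pool of the parent of $g$.
5. Return the clusters.

### The algorithm for $k$-means

Suppose that all admissible sizes are at most $U$, where $U\ge2$. We enumerate the multiset of nonzero cluster sizes, so regard it as given. A partition of $X$ is *fillable* if these sizes can be distributed among its parts so that they sum exactly to the size of each part.

Give each pair $xy$ the length $\ell(x,y)=\|x-y\|^2$, and let $\delta_0$ be the resulting shortest-path distance. We seek a short forest whose components form a fillable partition.

Put $q=U!$, $L=Uq$ and $\Lambda=L+q^2$. A set is *large* if it has at least $L$ points. The *type* of a large set records that it is large and its size modulo $q$. The type of any other set is its size. There are at most $S=L+q$ types, and the types of disjoint sets determine the type of their union.

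A *pattern* is a multiset of between $2$ and $\Lambda$ types. Let $T$ be the number of patterns, and set
$$\gamma=\frac1{8\Lambda T},\qquad E=2\Lambda(1+\Lambda S),\qquad \kappa_a=(E/\gamma+3)^{T-a}\quad(0\le a\le T).$$
These constants depend only on $U$. Let $N_i=n(1-\gamma)^i$, and let $I$ be the least index with $N_I<1$.

The algorithm maintains a partition of $X$ into *parts*, and a pseudometric $\delta$ that vanishes inside each part. It starts with singletons and $\delta_0$. A *$\tau$-group* is a collection of parts whose types form the pattern $\tau$. The following operations are available in round $i\in\{0,\dots,I-1\}$, where $a$ is the number of earlier Buy operations.

**Pack($\tau$).** Repeatedly select a $\tau$-group of least $\delta$-diameter that is disjoint from those already selected. Stop after $\lceil\kappa_aN_i\rceil$ groups, in which case the packing is *complete*, or when no group remains.

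**Buy($\tau$).** This is allowed once per pattern, and requires Pack($\tau$) to be complete. Set the distances inside each selected group to zero and recompute shortest paths. These groups form the *stock* of $\tau$. No parts are merged yet.

**Use($\tau$).** Take $\lceil2N_i\rceil$ groups of the stock of $\tau$ that are *intact*, meaning that none of their parts has taken part in a merge since the purchase. Merge each into one part.

**Grow($\tau,\rho$).** Run Pack($\tau$), call its parts *marked*, and let $M$ contain one point, a *mark*, from each. Join two marks if their distance is at most $2\rho$. For each resulting component, the points within $\rho$ of it form a *moat of radius $\rho$*. Moats are disjoint unions of parts. Put $\varphi_\rho(x)=(\rho-\delta(x,M))^+$, and replace $\delta$ by the shortest-path distance for the lengths
$$\ell_\rho(x,y)=\bigl(\delta(x,y)-\varphi_\rho(x)-\varphi_\rho(y)\bigr)^+ .$$
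Every moat now has diameter zero. In each moat, merge into one part all marked parts together with $\Lambda$ unmarked parts of each type, or all parts of that type if there are fewer.

**Algorithm 2** ($k$-means).

1. Enumerate:
   - the multisets of sizes of feasible clusterings;
   - a value $\beta\in\{0\}\cup\{2^j\delta_0(x,y): x,y\in X,\ 0\le j\le\lceil\log_2n\rceil\}$;
   - nonnegative integers $z_0,\dots,z_{I-1}$ with sum at most $2I/\gamma$;
   - one instruction per round $i$: do nothing, Use($\tau$), Buy($\tau$) followed by Use($\tau$), or Grow($\tau,\,z_i\beta/(IN_i)$).
2. Execute the instructions. Abandon the choice if one of them is impossible.
3. Compute a forest connecting every final part, of $\ell$-length at most twice the minimum, by the Steiner forest algorithm of [17, 18].
4. Distribute the sizes among its components. Abandon the choice if this is impossible.
5. Traverse each tree depth first. List a vertex on first entry if its depth is even, and on final exit if its depth is odd. Cut this list into consecutive clusters of the assigned sizes.
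6. Return the cheapest clustering found.

Step 5 is the classical construction of a Hamiltonian path in the cube of a tree [20].

## 3. Analysis

### 3.1. Running-time Analysis

**Lemma 3.** *Algorithm 1 runs in time $\Pi^2(n+|F|)^{O(1)}$.*

*Proof.* Only the search for a layout needs an argument. For each bound $b\le n$, first tabulate the pairs $(v,s)$ such that $v_j$ clusters of each class $j$ can receive admissible sizes at most $b$ with total $s\le n$. The table is built by adding one cluster at a time.

For a head $g$, consider partial layouts that specify the floating clusters with home in $K(g)$ and the fixed clusters at heads $h$ with $p(h)\in K(g)$. Require (L1) for these heads $h$, and (L2) and (L3) for the heads in $K(g)$. Record the attainable pairs $(v,\sigma)$, where $v$ counts the clusters used from each class and $\sigma\in\{0,\dots,n\}$ is the slack in (L3) at $g$.

Let $\sigma_1,\sigma_2,\dots$ be the slacks of the components of $K(g)\setminus\{g\}$, and let $s$ be the total floating size with home $g$. Then
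$$\sigma=\sum_t\sigma_t+|\pi^{-1}(g)|-\sum_{h:\,p(h)=g}a(h)-s.$$
The choices behind these terms interact only through their count vectors and the condition $\sigma\ge0$. Their tables can therefore be combined one at a time, each in $\Pi^2n^{O(1)}$ steps.

Finally combine the maximal sets $K(g)$, requiring counts $(k_1,\dots,k_R)$ and zero slack. Zero slack in all maximal sets says exactly that the sizes sum to $n$. ∎

**Lemma 4.** *For fixed $U$, Algorithm 2 runs in polynomial time.*

*Proof.* There are at most $(n+1)^U$ multisets of sizes, and bipartite matching tests each against the classes. Since $I=O(\gamma^{-1}\log n)$, there are polynomially many sequences $(z_i)$, namely $2^{O(I/\gamma)}$. The number $(3T+1)^I$ of instruction sequences is also polynomial.

Pack examines $n^{O(\Lambda)}$ groups. Step 4 is a dynamic program over the components, whose state counts the clusters used of each size. The remaining steps are polynomial. ∎

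### 3.2. Performance Analysis

We begin with $k$-center.

**Lemma 5.** *If a feasible clustering of radius at most $r$ exists, then a layout exists.*

*Proof.* A cluster that meets $B(h)$ has diameter at most $2r$, so it lies in $Z(h)$. As zones are disjoint, this happens for at most one head. Fix the cluster at that head, and fix empty clusters anywhere. The clusters fixed at $h$ cover $B(h)$ and lie in $Z(h)$, which gives (L1). Exactly $w(g)$ of the remaining points have $\pi(x)=g$.

Let every other cluster float. If its center is $c$, choose as its home the earliest head $h$ within $6r$ of $c$. The scan order gives $m(h)\ge m(c)$, so (L2) holds.

Let $x$ be a point of this cluster, so that $d(x,h)\le7r$. If $x\in Z(h')$, then $d(h',h)\le10r$. Thus, whether or not $x$ lies in a zone, $\pi(x)$ is no later than $h$. Moreover,
$$d(\pi(x),h)\le13r+7r=20r.$$
Hence $\pi(x)\in K(h)$. By (1), all points of floating clusters with home in a set $K(g)$ are mapped into $K(g)$. This proves (L3). ∎

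**Lemma 6.** *Given a layout, Steps 2–4 of Algorithm 1 produce a feasible clustering of radius at most $21r$.*

*Proof.* Step 2 is possible by (L1). After Step 3, the pool of $g$ has $w(g)$ points. From then on, the total number of pooled points equals the total size of the unfilled clusters.

The *top* of $K(h)$ is its vertex closest to the root in $\mathcal T$. It is processed last among the heads of $K(h)$, and points leave $K(h)$ only through it.

*Claim.* Suppose that a cluster with home $h$ is unfilled and that the top of $K(h)$ has not yet executed (b). Then the pools in $K(h)$ contain enough points for all unfilled clusters with home in $K(h)$.

Indeed, that cluster has been eligible at every head of $K(h)$ so far. The ranges containing a given head form a chain, and (a) chooses the smallest. Hence every cluster filled in $K(h)$ has its home in $K(h)$. No point has left $K(h)$, so the claim follows from (L3).

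We now show by induction along Step 4 that (b) is always possible, and that each floating cluster is filled by the end of (a) at the top of its range.

Let $g$ be the current head. Suppose that $g$ is the top of $K(h)$ and that a cluster with home $h$ is unfilled. All pooled points of $K(h)$ are then at $g$, and the cluster chosen in (a) has its home in $K(h)$. By the claim, it fits. So (a) cannot end while such a cluster is unfilled.

There are two ways for (a) to end.

- *The chosen cluster does not fit.* By (L2) and (1), its size is at most $m(g)$, so $b<m(g)$. By the previous paragraph, $g$ is not the top of its range, so $g$ has a parent. All of $B(g)$ is still in the fixed clusters, and (b) is possible.
- *No unfilled cluster has $g$ in its range.* The maximal ranges of the unfilled clusters are disjoint and avoid $g$. By induction their tops are unprocessed. By the claim, they hold enough pooled points for all unfilled clusters. They therefore hold all pooled points, and $b=0$.

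Thus every cluster receives exactly its prescribed size. A point in a cluster with center $g$ comes from $Z(g)$, from $\pi^{-1}(g)$, or from $B(g')$ for a child $g'$ of $g$. Its distance to $g$ is at most $3r$, $13r$ or $21r$, respectively. ∎

We turn to $k$-means.

**Lemma 7.** *A fillable partition remains fillable under each of the following changes:*

1. *merging parts;*
2. *replacing it by a partition of $X$ with the same multiset of types;*
3. *splitting a part into a large set and a set whose size is divisible by $q$.*

*Proof.* The first statement is clear. In each large part, bundle equal cluster sizes into *blocks* of total size $q$ for as long as possible. The remaining sizes form the *core* of the part. Their total is less than $Uq=L$ and is congruent to the size of the part modulo $q$.

For the second statement, match the old and new parts by type. Give each new small part the contents of its partner, and each new large part the core of its partner. For the third, give the core to the large set. In both cases the room left in each part is a nonnegative multiple of $q$. The total room equals the total size of the unassigned blocks, so they fill it. ∎

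Given the current parts and $\delta$, a *plan* arranges the parts into groups whose unions form a fillable partition. Its *terminals* are the parts in groups with at least two members. Its *cost* is the least $\delta$-length of a forest on $X$ connecting each group. An optimal clustering gives an initial plan. Denote its cost by $\Phi_0$.

When the algorithm merges parts at distance zero, we merge the groups containing them. The result is a plan of no greater cost, and each new terminal contains an old terminal.

**Lemma 8.** *A plan of cost $\Phi$ can be replaced, without increasing its cost or adding terminals, by a plan whose groups have at most $\Lambda$ parts each and total diameter at most $(2q+1)\Phi$.*

*Proof.* Take an optimal forest, and merge all nontrivial groups lying in the same tree. Suppose that a resulting group has more than $\Lambda$ parts. Set $L$ of them aside, and sort the others by size modulo $q$. Order each residue class by the first visits of an Euler tour of the tree to its parts, and split off consecutive $q$-tuples.

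Each tuple has total size divisible by $q$, and the remainder stays large, so Lemma 7 applies. At most $L+q(q-1)\le\Lambda$ parts remain.

The tuples of one residue class span disjoint stretches of the tour. Their diameters therefore sum to at most twice the length of the tree. The diameter of the remainder, or of a group that was not split, is at most the length of the tree. The original forest still connects all groups. ∎

**Lemma 9.** *Round $i$ merges at most $E\kappa_0N_i$ parts. Once $\tau$ has been bought, Use($\tau$) is always possible.*

*Proof.* Grow has at most $2\Lambda\kappa_aN_i$ marks, and hence at most that many moats. It merges at most $E\kappa_aN_i$ parts. Use merges at most $3\Lambda N_i\le EN_i$ parts.

Suppose that $\tau$ is bought in round $i$ with parameter $\kappa_a$. Later operations have parameter at most $\kappa_{a+1}$, so all subsequent merges involve at most $E\kappa_{a+1}N_i/\gamma$ parts. Each such part spoils at most one group of this stock. At least
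$$(\kappa_a-E\kappa_{a+1}/\gamma)N_i=3\kappa_{a+1}N_i\ge3N_i$$
groups stay intact. This is at least $\lceil2N_j\rceil$ for every round $j\ge i$. ∎

**Lemma 10.** *For one of the enumerated choices, the final partition is fillable and the following bounds hold.*

1. *For each Buy, the selected groups can be connected, before the purchase, with total $\delta$-length at most $\kappa_0\Lambda(2q+1)\Phi_0/\gamma$.*
2. *The radii $\rho_i$ of the Grow rounds satisfy $\sum_i\rho_iN_i\le2\Phi_0/\gamma$.*

*Proof.* Choose the sizes of an optimal clustering and a value $\beta\in[\Phi_0,2\Phi_0]$. Such a value is enumerated, because the length of a forest is between one and $n$ times that of its longest edge.

We maintain a plan with at most $N_i$ terminals before round $i$, and never increase its cost. Since $N_I<1$, the last plan has no terminals, so the final partition is fillable.

In round $i$, first apply Lemma 8. If at most $N_{i+1}$ terminals remain, do nothing. Otherwise there are more than $N_i/2$ terminals. Some pattern $\tau$ then occurs in at least $N_i/(2\Lambda T)=4\gamma N_i$ groups of the plan.

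*Case 1: $\tau$ has a stock.* Perform Use($\tau$). At least $N_i$ of the chosen stock groups contain no terminal. Before merging, dissolve each $\tau$-group of the plan into singleton groups, and put a distinct terminal-free stock group in its place. The multiset of types of the unions is unchanged, so Lemma 7 gives a plan. Its cost has not increased, since stock groups have diameter zero.

The merge turns each substituted group into a single part that is not a terminal. Thus at least $8\gamma N_i$ terminals disappear.

In the remaining cases, $\tau$ has no stock. Let $t$ be the diameter of the last group selected by Pack($\tau$), or $t=\infty$ if the packing is incomplete.

*Case 2: at least $2\gamma N_i$ of the plan's $\tau$-groups have diameter at least $t$.* The packing is complete, and Lemma 8 gives $2\gamma N_it\le(2q+1)\Phi_0$. The selected groups can be connected with total length at most $2\kappa_0N_i\Lambda t$, which proves the first bound. Perform Buy($\tau$) and continue as in Case 1.

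*Case 3: more than $2\gamma N_i$ of the plan's $\tau$-groups have diameter less than $t$.* By the greedy rule, each of these groups contains a marked part. Choose one as its *delegate*.

Let $H$ be an optimal forest for the plan. Say that a moat is *crossed* if an edge of $H$ has exactly one end in it. Let $\rho_i^*$ be the least radius at which fewer than $\gamma N_i$ moats are crossed. It exists because the moats change only finitely often, are defined by closed conditions, and eventually become $X$.

Consider an edge $xy$ with $x$ in a moat of radius $s$ and $y$ outside that moat. We have
$$\delta(x,y)>\varphi_s(x)+\varphi_s(y).\tag{2}$$
If $y$ lies in no moat, this follows from $\delta(y,M)>s$. Otherwise it follows because the marks nearest to $x$ and $y$ are more than $2s$ apart.

By (2), as $s$ increases, $\ell_s(x,y)$ falls at rate one for each end lying in a moat. Hence $\ell_s(H)$ falls at rate at least $\gamma N_i$ for $s<\rho_i^*$. Growing to any radius at least $\rho_i^*$ therefore lowers the cost of the plan by at least $\gamma N_i\rho_i^*$.

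Perform Grow($\tau,\rho_i$), where $\rho_i=z_i\beta/(IN_i)$ and $z_i$ is the least nonnegative integer giving $\rho_i\ge\rho_i^*$. If $\beta=0$, then the plan has cost zero, so $\rho_i^*=0$.

Under the new distances, we may permute unmarked parts of equal type within a moat. This preserves fillability, the cost and the number of terminals. In each moat that contains the whole group of some delegate, choose one such group. Permute so that all its members are among the parts about to be merged. This is possible because it has at most $\Lambda$ members.

Now consider a moat with $e\ge1$ delegates. Its merge removes at least $e-1$ terminals. If it contains the whole group of a delegate, then the merge includes a further terminal, and at least $e$ are removed. If it does not, then it contains a crossed moat of radius $\rho_i^*$. There are fewer than $\gamma N_i$ moats of this last kind. In total, more than $2\gamma N_i-\gamma N_i=\gamma N_i$ terminals disappear.

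In every case at most $N_{i+1}$ terminals remain. The total decrease in cost is at most $\Phi_0$, so $\sum_i\rho_i^*N_i\le\Phi_0/\gamma$. Consequently,
$$\sum_i z_i\le I/\gamma+I\le 2I/\gamma,\qquad \sum_i\rho_iN_i\le\Phi_0/\gamma+\beta\le2\Phi_0/\gamma,$$
where $z_i=0$ in the other rounds. This choice is therefore enumerated. ∎

It remains to pay for the merges in the original distances.

**Lemma 11.** *For the choice in Lemma 10, the final parts can be connected by a forest of $\ell$-length at most $C'\Phi_0$, where*
$$C'=\kappa_0\bigl(T\Lambda(2q+1)/\gamma+12E/\gamma^2\bigr).$$

*Proof.* For each merge, choose one point from every participating part, and require these points to be connected. Together these requirements connect each final part.

Let $Y_i$ be the set of points chosen in rounds $i$ and later. By Lemma 9, $|Y_i|\le E\kappa_0N_i/\gamma$. Let $W_i$ be the least length needed for the requirements of those rounds, measured in the distances at the start of round $i$. Then $W_I=0$, and we must bound $W_0$.

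At the end of round $i$, its own requirements can be met at zero length. Hence the requirements of rounds $i$ and later can then be met with length $W_{i+1}$. If the distances did not change, $W_i=W_{i+1}$. For a Buy round, it suffices to add the connections in Lemma 10(1).

For a Grow round, take a solution of length $W_{i+1}$ and expand its edges into shortest $\ell_{\rho_i}$-paths. Contract the moats, and keep a minimal forest meeting the requirements. This forest has at most $|Y_i|$ leaves, so the degrees of its moat vertices sum to at most $2|M|+|Y_i|$.

Restore the old edge lengths, and join each edge end $x$ lying in a moat to its nearest mark. Each such end adds at most $\varphi_{\rho_i}(x)+\delta(x,M)=\rho_i$. Connecting the marks within each moat adds at most $2\rho_i|M|$. Joining the points of $Y_i$ that lie in moats to their nearest marks adds at most $\rho_i|Y_i|$. All requirements are now met, so
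$$W_i-W_{i+1}\le\rho_i(4|M|+2|Y_i|)\le6E\kappa_0\,\rho_iN_i/\gamma .$$

Sum over the rounds, using Lemma 10 and the fact that there are at most $T$ purchases. This gives $W_0\le C'\Phi_0$. Finally, expand the $\delta_0$-edges into shortest $\ell$-paths. ∎

We can now state the two results.

**Theorem 12.** *For $k$-center with $R$ classes and arbitrary sets of admissible sizes, Algorithm 1 finds a feasible clustering of radius at most $21$ times the optimum whenever a feasible clustering exists. Its running time is $\Pi^2(n+|F|)^{O(1)}$, where $\Pi\le(n+1)^R$.*

*Proof.* By Lemma 5, Step 1 stops at a radius no larger than the optimum. Apply Lemmas 6 and 3. ∎

If $F=X$ and the centers must be distinct, choose a member of each nonempty cluster as its center. The ratio is then $42$.

For unrestricted $R$, ratio $21$ is attainable in time $2^{O(\sqrt n)}|F|^{O(1)}$. Enumerate the $2^{O(\sqrt n)}$ integer partitions of $n$, and run Algorithm 1 on each admissible one with one class per size. Then $\Pi$ counts the sub-multisets of that partition, and is also $2^{O(\sqrt n)}$.

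**Theorem 13.** *For every $U$ there is a constant $C(U)$ such that, on feasible $k$-means instances with all admissible sizes at most $U$, Algorithm 2 finds a feasible clustering of cost at most $C(U)\cdot\mathrm{OPT}$ in polynomial time.*

*Proof.* In an optimal cluster $Q$ with centroid $c$, let $x_0$ be the point nearest to $c$. Then
$$\sum_{x\in Q}\|x-x_0\|^2=\sum_{x\in Q}\|x-c\|^2+|Q|\,\|x_0-c\|^2\le2\sum_{x\in Q}\|x-c\|^2 .$$
Hence $\Phi_0\le2\,\mathrm{OPT}$. For the choice in Lemma 10, Lemma 11 shows that Step 3 finds a forest $H$ with $\ell(H)\le4C'\,\mathrm{OPT}$. Its components are unions of final parts, so they form a fillable partition and Step 4 succeeds.

In the traversal of Step 5, every move starting at odd depth lists a vertex. A downward move lists its end, and an upward move lists its start. Such moves alternate with moves starting at even depth. Consecutive listed vertices are therefore at most three moves apart.

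Each output cluster $Q$ thus spans a stretch $P_Q$ of at most $3U$ moves, and different clusters span disjoint stretches. By the Cauchy–Schwarz inequality, its squared Euclidean diameter is at most $3U\ell(P_Q)$. Its cost is
$$\frac1{2|Q|}\sum_{x,y\in Q}\|x-y\|^2\le\frac32U^2\ell(P_Q).$$
The traversal uses each edge twice, so the total cost is at most $3U^2\ell(H)\le12U^2C'\,\mathrm{OPT}$. Lemma 4 gives the running time. ∎

## 4. Conclusion and future work

For any fixed number of cluster classes, $k$-center admits an absolute constant approximation that meets every size constraint exactly. For $k$-means, exact feasibility is compatible with a ratio that depends only on the largest admissible size. We have not optimized either constant.

The main remaining question is whether $k$-means has a polynomial-time constant approximation for every fixed number of distinct capacities of unbounded size. Our exchange argument needs a bounded number of types, and so does not reach that case. Theorem 12 also leaves open the version of [15] in which $F$ is separate from $X$ and each location may host only one cluster.
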